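\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rmk}[prop]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\Ia}{\mathcal{I}}
\newcommand{\Ja}{\mathcal{J}}
\newcommand{\Ka}{\mathcal{K}}
\newcommand{\Ma}{\mathcal{M}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Ua}{\mathcal{U}}
\newcommand{\Va}{\mathcal{V}}
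\newcommand{\Wa}{\mathcal{W}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\om}{\overline{m}}
\newcommand{\os}{\overline{\sigma}}
\numberwithin{equation}{section}

\title[Gaussian Schr\"odinger bridges are extremal]{Gaussian Schr\"odinger bridges are extremal: Riccati inequalities in entropic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Schr\"odinger bridge between two Gaussian distributions, for a linear-Gaussian reference transition, is given by the solution of a Riccati equation. The same solution determines the regularization bias and the speed of the Sinkhorn algorithm. For other marginals there is no such formula, and one may ask how far they can improve on the Gaussian values.

We show that the Riccati equation survives as an inequality for all marginals with finite second moments and finite entropy, once variances are replaced by entropy powers. Equality holds only for Gaussian models. We then compute the exact infimum of the mutual information of the bridge over all marginals with given covariance matrices and a given bound on their relative entropy from the Gaussian. This gives a lower bound on the regularization bias which is attained by every Gaussian model, at every value of the regularization parameter. The Riccati inequality implies both Courtade's strong entropy power inequality and the entropic form of the Blaschke--Santal\'o inequality. We also show that, for a Gaussian source, no target has a faster local Sinkhorn rate than the Gaussian target with the same covariance.
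\end{abstract}

\maketitle

\section{Introduction}

\subsection{Transport problems}
Entropic optimal transport selects a coupling of two probability measures by balancing a transport cost against the dependence between the two coordinates. Let $\Ma$ be the set of probability measures on $\RR^d$ with a finite second moment and a density of finite entropy. For $\eta,\mu\in\Ma$, let $\Ca(\eta,\mu)$ be the set of their couplings. We write $\nu_{m,\sigma}$ for the Gaussian law with mean $m$ and covariance $\sigma$, and $g_\sigma$ for the density of $\nu_{0,\sigma}$. The reference transition has density
$$
q_\theta(x,y):=g_\tau(y-\alpha-\beta x),\qquad \theta=(\alpha,\beta,\tau),
$$
where $\alpha\in\RR^d$, the matrix $\beta$ is invertible and $\tau$ is positive definite. The Schr\"odinger bridge is
\begin{equation}\label{eot}
\Pa:=\argmin_{\pi\in\Ca(\eta,\mu)}\left(-\int\log q_\theta\,d\pi+\Ent(\pi\,|\,\eta\otimes\mu)\right),
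\end{equation}
where $\Ent$ is the relative entropy. The cost is bounded below and $(\eta\otimes\mu)$-integrable. Hence $\Pa$ exists, and it is the only element of $\Ca(\eta,\mu)$ with a density of the form $a(x)q_\theta(x,y)b(y)$; see \cite[Theorems 2.1 and 4.2]{nutz}.

Our main object is the mutual information of the bridge,
$$
\Ia_\theta(\eta,\mu):=\Ent(\Pa\,|\,\eta\otimes\mu)<\infty .
$$
It measures how concentrated the bridge transitions are relative to the marginals. It is also the derivative of the entropic transport cost with respect to the regularization parameter.

\subsection{Gaussian models}
Throughout, $(m,\sigma)$ and $(\om,\os)$ are the means and covariance matrices of $\eta$ and $\mu$, whether or not these measures are Gaussian. A prime denotes the transpose of a vector or a matrix. Following Akyildiz, Del Moral and Miguez~\cite{adm}, set
$$
\chi_\theta:=\tau^{-1}\beta,\qquad
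\gamma_\theta:=\os^{1/2}\chi_\theta\,\sigma^{1/2},\qquad
\varpi_\theta^{-1}:=\gamma_\theta\gamma_\theta',
$$
and let $r_\theta$ be the positive definite solution of the Riccati equation
\begin{equation}\label{ricc}
r_\theta+r_\theta\,\varpi_\theta^{-1}\,r_\theta=I .
\end{equation}
For Gaussian marginals, Theorem 3.1 in~\cite{adm} shows that the bridge transition is linear-Gaussian with covariance $\os^{1/2}r_\theta\,\os^{1/2}$. Therefore
\begin{equation}\label{gauss-I}
\Ia_\theta(\nu_{m,\sigma},\nu_{\om,\os})=-\tfrac12\log\det r_\theta .
\end{equation}
Theorem 5.1 in~\cite{adm} shows that the covariances produced by the Gaussian Sinkhorn algorithm converge at the rate
\begin{equation}\label{rho}
\rho_\theta:=\left(1+\lambda_{\min}(r_\theta+\varpi_\theta)\right)^{-2}.
\end{equation}

\subsection{Motivation and related work}
The formulae of~\cite{adm} extend those obtained for the quadratic cost in~\cite{loubes,janati}. They are proposed in~\cite{adm} as a benchmark, and Section~7 of that article applies them to non-Gaussian marginals by matching the first two moments. It is thus natural to ask on which side of the benchmark a general model lies, and by how much it can improve on it. The extensions of the Riccati analysis in~\cite{chiarini,dm} need curvature bounds on the marginal potentials. We make no assumption of this kind.

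For general marginals, the entropic cost is well understood when the regularization parameter tends to zero~\cite{cgn,cpt,ct,pal}. Malamut and Sylvestre~\cite{ms} estimate the entropy of the optimal plan in that regime. The best non-asymptotic lower bounds in terms of the marginal entropies that we know of come from the dynamic formulation of the problem, by discarding a nonnegative Fisher information term~\cite[Eq.~(4)]{crlvp}. They are not attained by Gaussian models, and they become void for large regularization; see Remarks~\ref{rmk-dyn} and~\ref{rmk-bias}.

Sharp Gaussian comparisons are known for the optimal \emph{value} of transport problems. Examples are the entropic Gelbrich bound of del Barrio and Loubes~\cite{loubes}, the bound of Bai, Wu and \"Ozg\"ur~\cite{bwo} for one Gaussian marginal, and Fathi's symmetrized Talagrand inequality~\cite{fathi}. The last one is dual to the functional Blaschke--Santal\'o inequality, which has been extended by Nakamura and Tsuji~\cite{nt} and by Courtade and Wang~\cite{cw}. A comparison of values does not yield a comparison of their derivatives, and our results concern the derivative.

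In information theory, the closest result is Courtade's strong entropy power inequality~\cite{courtade}. It is an average of our inequality over particular families of bridges; see Corollary~\ref{cor-courtade}. Our proof combines the Fisher information argument of Stam and Blachman~\cite{blachman,stam} with the least squares argument of Verd\'u and Guo~\cite{vg}. Gaussian perturbations were used to prove inequalities of Blaschke--Santal\'o type in~\cite{cfm,nt}.

Lower bounds on the Sinkhorn rate were derived from Gaussian examples in~\cite{cdv}. Our bound applies to each pair of marginals. It uses linear test functions for the maximal correlation, a device due to R\'enyi which is applied to Gaussian channels in~\cite{ko}.

\subsection{Main contributions}
Let $N(\eta)$ be the entropy power of $\eta$, so that $N(\nu_{m,\sigma})=(\det\sigma)^{1/d}$, and set
\begin{equation}\label{stars}
r_*:=e^{-2\Ia_\theta(\eta,\mu)/d}\qquad\text{and}\qquad
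\gamma_*:=|\det\chi_\theta|^{1/d}\sqrt{N(\eta)N(\mu)} .
\end{equation}
\begin{itemize}
\item We prove that all $\eta,\mu\in\Ma$ satisfy the analogue of~\eqref{ricc},
$$
r_*+\gamma_*^2\,r_*^2\le 1,
$$
and we determine the equality cases (Theorem~\ref{thm-epi}). Among marginals with given entropies, Gaussian ones thus have the bridge of least mutual information.

\item We prescribe the covariance matrices and bound the relative entropy of the marginals with respect to their Gaussian approximations. We then find the exact infimum of $\Ia_\theta$ (Theorem~\ref{thm-cov}). It is the Gaussian formula~\eqref{gauss-I} with the largest singular values of $\gamma_\theta$ lowered to a common level. The best constant in the resulting linear bound is a function of the Sinkhorn rate $\rho_\theta$ alone (Corollary~\ref{cor-lin}).

\item We show that the entropic cost grows with the regularization parameter at least as fast as that of an explicit Gaussian model (Theorem~\ref{thm-bias}).

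\item We show that~\eqref{rho} is a lower bound for the local Sinkhorn rate of general marginals, when $\sigma$ is replaced by the inverse Fisher information matrix of $\eta$ (Theorem~\ref{thm-rate}).
\end{itemize}

\subsection{Outline of the paper}
Section~\ref{sec-back} fixes notation and reduces bridges to a normal form. Section~\ref{sec-ricc} states the Riccati inequalities and their consequences for regularized transport. Section~\ref{sec-sink} treats the Sinkhorn algorithm and Section~\ref{sec-disc} concludes. The longer proofs are given in Appendices~\ref{app-flow} to~\ref{app-rate}.

\section{Background}\label{sec-back}

\subsection{Entropy and Gaussian channels}
We write $h(Z)$ and $h(Z|W)$ for the differential entropy and the conditional differential entropy, and $\Ia(Z;W)$ for the mutual information. For a random vector $Z$ in $\RR^d$, the entropy powers are
$$
N(Z):=(2\pi e)^{-1}e^{2h(Z)/d}\qquad\text{and}\qquad N(Z|W):=(2\pi e)^{-1}e^{2h(Z|W)/d}.
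$$
The same symbols are applied to laws.

We use two classical identities. Let $Z$ be a square integrable random vector and let $B$ be an independent standard Brownian motion of the same dimension. The first identity, due to Guo, Shamai and Verd\'u~\cite{gsv}, is
\begin{equation}\label{immse}
\Ia(Z;sZ+B_s)=\frac12\int_0^s\EE\big\|Z-\EE(Z\,|\,uZ+B_u)\big\|^2\,du .
\end{equation}
For $u>0$, the density $p_u$ of $Z+B_u$ is smooth and positive, and differentiation under the integral sign gives
\begin{equation}\label{score}
\nabla\log p_u(Z+B_u)=-u^{-1}\,\EE(B_u\,|\,Z+B_u).
\end{equation}
The second identity is de Bruijn's, in integral form~\cite{barron,rioul}: if $h(Z)$ is finite, then
\begin{equation}\label{debruijn}
h(Z+B_s)=h(Z)+\frac12\int_0^s\EE\big\|\nabla\log p_u(Z+B_u)\big\|^2\,du<\infty .
\end{equation}
In particular $h(Z+B_s)\to h(Z)$ as $s\to0$. Both identities hold conditionally on a variable $W$ when $B$ is independent of $(Z,W)$. To see this, apply them to the conditional laws and use Tonelli's theorem.

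\subsection{Scalar Riccati functions}
For $\gamma>0$ we set
$$
z(\gamma):=\sqrt{\gamma^2+\tfrac14}-\tfrac12\qquad\text{and}\qquad
\phi(\gamma):=\tfrac12\log(1+z(\gamma)).
$$
With $z=z(\gamma)$ we have $z(1+z)=\gamma^2$, and $r=1/(1+z)$ is the positive root of $r+\gamma^2r^2=1$. Moreover
\begin{equation}\label{dphi}
\frac{dz}{d\log\gamma}=\frac{2z(1+z)}{1+2z}\qquad\text{and}\qquad
\frac{d\phi}{d\log\gamma}=\frac{z}{1+2z},
\end{equation}
so $\phi$ is an increasing and strictly convex function of $\log\gamma$. Let $\gamma_1\ge\dots\ge\gamma_d>0$ be the singular values of $\gamma_\theta$. Diagonalizing $\varpi_\theta$ gives
\begin{equation}\label{diag}
-\tfrac12\log\det r_\theta=\sum_{i=1}^d\phi(\gamma_i)\qquad\text{and}\qquad
\sqrt{\rho_\theta}=\frac{z(\gamma_1)}{1+z(\gamma_1)} .
\end{equation}
For $k>0$ we also use
\begin{equation}\label{psi}
\psi_k(\gamma):=(k+2)\,\phi(\gamma)-\log\gamma,\qquad\text{which satisfies}\qquad
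\frac{d\psi_k}{d\log\gamma}=\frac{kz-1}{1+2z}.
\end{equation}
This function is minimal when $z(\gamma)=1/k$, and its minimum is
$$
c_k:=\tfrac12\big((k+1)\log(k+1)-k\log k\big).
$$

\subsection{Conjugate pairs}\label{sec-conj}
\begin{defi}
Two random vectors $(X,Y)$ form a \emph{conjugate pair} if their laws belong to $\Ma$, if $\Ia(X;Y)<\infty$, and if their joint density has the form
$$
a(x)\,b(y)\,e^{x'y}
$$
with measurable functions $a,b:\RR^d\to[0,\infty)$.
\end{defi}
The conditional entropies $h(X|Y)$ and $h(Y|X)$ of a conjugate pair are finite.

Let $(X,Y)$ have law $\Pa$. Write $\gamma_\theta=\overline R D R'$ with orthogonal matrices $R,\overline R$ and $D=\diag(\gamma_1,\dots,\gamma_d)$, and put
\begin{equation}\label{normal}
\widetilde X:=R'\sigma^{-1/2}(X-m)\qquad\text{and}\qquad
\widetilde Y:=D\,\overline R'\,\os^{-1/2}(Y-\om).
\end{equation}
Then $\widetilde Y'\widetilde X=(Y-\om)'\chi_\theta(X-m)$. The only term of $\log q_\theta(x,y)$ involving both variables is $y'\chi_\theta x$. Hence $(\widetilde X,\widetilde Y)$ is a centered conjugate pair, and
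$$
\Cov(\widetilde X)=I,\qquad \Cov(\widetilde Y)=D^2,\qquad
\Ia(\widetilde X;\widetilde Y)=\Ia_\theta(\eta,\mu),\qquad
N(\widetilde X)N(\widetilde Y)=\gamma_*^2 .
$$
Conversely, the inverse of~\eqref{normal} turns any centered conjugate pair with covariances $I$ and $D^2$ into the bridge between two marginals with moments $(m,\sigma)$ and $(\om,\os)$.

\section{Riccati inequalities}\label{sec-ricc}

\subsection{An entropy power inequality for bridges}
Our first main result requires no smoothness, convexity or symmetry.

\begin{theo}\label{thm-epi}
For every $\theta$ and all $\eta,\mu\in\Ma$, the quantities in~\eqref{stars} satisfy
\begin{equation}\label{main}
r_*+\gamma_*^2\,r_*^2\le1,\qquad\text{or equivalently}\qquad
\Ia_\theta(\eta,\mu)\ge d\,\phi(\gamma_*).
\end{equation}
Equality holds if and only if $\eta$ and $\mu$ are Gaussian and $\gamma_1=\dots=\gamma_d$.
\end{theo}

The proof is in Appendix~\ref{app-epi}. It gives two independent Gaussian observations of $Y$ to two estimators, of which only one also sees $X$. The errors of these estimators are orthogonal. Comparing a fixed average of the two with the optimal estimator produces a monotone quantity, whose limit is the Gaussian value.

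For $(X,Y)$ with law $\Pa$ we have $r_*=N(X|Y)/N(X)=N(Y|X)/N(Y)$. Thus~\eqref{main} can be written as
\begin{equation}\label{kalman}
N(X|Y)^{-1}\ \ge\ N(X)^{-1}+|\det\chi_\theta|^{2/d}\,N(Y|X).
\end{equation}
This has the form of the Kalman update $\tau_{2n+1}^{-1}=\sigma^{-1}+\chi_\theta'\tau_{2n}\chi_\theta$ of the conditional covariances, which drives the Gaussian Sinkhorn algorithm~\cite[Section~4.2]{adm}. In statistical terms, \eqref{kalman} bounds the posterior entropy of the parameter of a natural exponential family under an arbitrary prior in $\Ma$.

\begin{rmk}\label{rmk-dyn}
For compactly supported marginals, the right-hand side of the dynamic formula \cite[Eq.~(4)]{crlvp} is nondecreasing in the regularization parameter. Differentiating it gives $\gamma_*^2r_*^2\le1$. This says nothing when $\gamma_*\le1$, since $r_*\le1$. Theorem~\ref{thm-epi} supplies the missing term $r_*$.
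\end{rmk}

Averaging~\eqref{main} recovers the inequality of~\cite{courtade}, here for square integrable inputs.

\begin{cor}[Courtade]\label{cor-courtade}
Let $X$ have its law in $\Ma$ and let $Y=X+G$, with $G$ an independent standard Gaussian vector. If $X\to Y\to V$ is a Markov chain and $\Ia(Y;V)<\infty$, then
$$
N(Y)\,e^{-2\Ia(X;V)/d}\ \ge\ 1+N(X)\,e^{-2\Ia(Y;V)/d}.
$$
\end{cor}

\begin{proof}
Conditioning on $V=v$ multiplies the density of $(X,Y)$ by a function of $y$. For almost every $v$, the conditional law is therefore a bridge for $\theta=(0,I,I)$, with marginals in $\Ma$. Theorem~\ref{thm-epi} and Jensen's inequality give
$$
e^{-2\Ia(X;Y|V)/d}+N(X|Y,V)\,N(Y|X,V)\le1 .
$$
The first term equals $e^{2\Ia(X;V)/d}/N(Y)$. In the second one, $N(X|Y,V)=N(X)/N(Y)$ and $N(Y|X,V)=e^{2(\Ia(X;V)-\Ia(Y;V))/d}$. Rearranging gives the claim.
\end{proof}

\subsection{Marginals with prescribed covariances}
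We now compare $\Ia_\theta(\eta,\mu)$ with the full matrix formula~\eqref{gauss-I}. The distance to the Gaussian model is measured by
$$
\Delta(\eta,\mu):=\Ent(\eta\,|\,\nu_{m,\sigma})+\Ent(\mu\,|\,\nu_{\om,\os})
=\sum_{i=1}^d\log\gamma_i-d\log\gamma_* .
$$
For $\delta\ge0$, let $\ell(\delta)$ be the unique number $\ell\in(0,\gamma_1]$ such that
$$
\sum_{i=1}^d\log\frac{\gamma_i}{\gamma_i\wedge\ell}=\delta .
$$
We set $\hg_i:=\gamma_i\wedge\ell(\Delta(\eta,\mu))$, so that $\hg_1\cdots\hg_d=\gamma_*^d$.

\begin{theo}\label{thm-cov}
For every $\theta$ and all $\eta,\mu\in\Ma$ we have
\begin{equation}\label{water}
\Ia_\theta(\eta,\mu)\ \ge\ \sum_{i=1}^d\phi(\hg_i),
\end{equation}
with equality if and only if $\eta$ and $\mu$ are Gaussian. Moreover, for any fixed $\theta$, $(m,\sigma)$, $(\om,\os)$ and $\delta\ge0$,
\begin{equation}\label{inf}
\inf\ \Ia_\theta(\eta,\mu)=\sum_{i=1}^d\phi\big(\gamma_i\wedge\ell(\delta)\big),
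\end{equation}
where the infimum runs over all $\eta,\mu\in\Ma$ with these moments and with $\Delta(\eta,\mu)\le\delta$.
\end{theo}

The proof is in Appendix~\ref{app-cov}. The infimum is approached by taking for $\eta$ a mixture of two Gaussian laws, and for $\mu$ its image under the transition of the Gaussian bridge. The linear form of the theorem is governed by the rate~\eqref{rho}.

\begin{cor}\label{cor-lin}
For every $\theta$ and all $\eta,\mu\in\Ma$,
$$
\Ia_\theta(\eta,\mu)\ \ge\ -\frac12\log\det r_\theta-\frac{\sqrt{\rho_\theta}}{1+\sqrt{\rho_\theta}}\ \Delta(\eta,\mu).
$$
The coefficient of $\Delta(\eta,\mu)$ is optimal for each choice of $(\theta,\sigma,\os)$.
\end{cor}

\begin{proof}
By~\eqref{dphi}, with $\ell=\ell(\delta)$,
$$
\frac{z(\ell)}{1+2z(\ell)}\,\delta\ \le\ \sum_{i=1}^d\big(\phi(\gamma_i)-\phi(\gamma_i\wedge\ell)\big)\ \le\ \frac{z(\gamma_1)}{1+2z(\gamma_1)}\,\delta .
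$$
By~\eqref{diag}, the last coefficient is $\sqrt{\rho_\theta}/(1+\sqrt{\rho_\theta})$. The upper bound and~\eqref{water} give the inequality. The lower bound and~\eqref{inf} give optimality, because $\ell(\delta)\to\gamma_1$ as $\delta\to0$.
\end{proof}

\subsection{Entropic regularization}
Let $\theta(t):=(\alpha,\beta,tI)$. In this subsection $\gamma_i$, $\hg_i$ and $\gamma_*$ refer to $\theta(1)$. The values for $\theta(t)$ are obtained by dividing them by $t$. For $t\ge0$, define
$$
\Wa(t):=\min_{\pi\in\Ca(\eta,\mu)}\left(\frac12\int\|y-\alpha-\beta x\|^2\,\pi(d(x,y))+t\,\Ent(\pi\,|\,\eta\otimes\mu)\right).
$$
The regularization bias is $\Wa(t)-\Wa(0)$. Its one-dimensional Gaussian counterpart is
$$
w_\gamma(t):=\int_0^t\phi(\gamma/u)\,du=\gamma-t\,z(\gamma/t)+t\,\phi(\gamma/t),
$$
where the second expression, for $t>0$, is checked with~\eqref{dphi}.

\begin{theo}\label{thm-bias}
For all $\eta,\mu\in\Ma$, the function
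$$
t\in[0,\infty)\ \longmapsto\ \Wa(t)-\sum_{i=1}^dw_{\hg_i}(t)
$$
is constant if $\eta$ and $\mu$ are Gaussian, and strictly increasing otherwise. In particular,
\begin{equation}\label{bias}
\Wa(t)-\Wa(0)\ \ge\ \sum_{i=1}^dw_{\hg_i}(t)\ \ge\ d\,w_{\gamma_*}(t)\qquad\text{for all }t\ge0 .
\end{equation}
\end{theo}

\begin{proof}
The function $\Wa$ is finite, nondecreasing and concave. For $u>0$ its minimizer is the bridge for $\theta(u)$, so $\Ia_{\theta(u)}(\eta,\mu)$ is a supergradient of $\Wa$ at $u$. Hence
$$
\Wa(t)-\Wa(s)=\int_s^t\Ia_{\theta(u)}(\eta,\mu)\,du\qquad\text{for }0<s<t .
$$
Theorem~\ref{thm-cov} now gives the first claim on $(0,\infty)$. It extends to $t=0$ because $\Wa(0+)\ge\Wa(0)$, with equality for Gaussian marginals~\cite[Section~3.5]{adm}. The last inequality in~\eqref{bias} follows from the convexity of $\phi$ in $\log\gamma$.
\end{proof}

\begin{rmk}\label{rmk-bias}
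Since $2\phi(\gamma)=\log\gamma+\arsinh(1/(2\gamma))$, the first bound in~\eqref{bias} reads
$$
\Wa(t)-\Wa(0)+\frac{td}{2}\log(2\pi t)-\frac t2\big(h(\eta)+h(\mu)+\log|\det\beta|\big)
\ \ge\ \frac12\sum_{i=1}^d\int_0^t\arsinh\Big(\frac{u}{2\hg_i}\Big)du .
$$
The dynamic formula in~\cite{crlvp} gives this estimate with zero on the right-hand side.
\end{rmk}

\begin{rmk}
Take $(\alpha,\beta)=(0,I)$. Then $\Wa(t)$ is at most the transport cost of $\eta\otimes\mu$, and $w_\gamma(t)\to\gamma$ as $t\to\infty$. In this limit~\eqref{bias} yields
$$
\max_{\pi\in\Ca(\eta,\mu)}\int(x-m)'(y-\om)\,\pi(d(x,y))\ \ge\ d\sqrt{N(\eta)N(\mu)}\ \ge\ h(\eta)+h(\mu)-d\log(2\pi).
$$
This is the known entropic form of the Blaschke--Santal\'o inequality~\cite{cw,fathi}. It compares the two ends of the monotone function in Theorem~\ref{thm-bias}.
\end{rmk}

\section{Sinkhorn algorithm}\label{sec-sink}

\subsection{The local rate}
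Write the bridge as $\Pa(d(x,y))=e^{-\Ua(x)}q_\theta(x,y)e^{-\Va(y)}\,\eta(dx)\mu(dy)$. A full cycle of the Sinkhorn algorithm is
$$
\Ua_n(x)=\log\int q_\theta(x,y)\,e^{-\Va_n(y)}\mu(dy),\qquad
\Va_{n+1}(y)=\log\int q_\theta(x,y)\,e^{-\Ua_n(x)}\eta(dx).
$$
For $(X,Y)$ with law $\Pa$, let $\Ka f(x):=\EE(f(Y)|X=x)$ and $\overline\Ka f(y):=\EE(f(X)|Y=y)$. These operators are adjoint to each other. The Gibbs loop $\Ka^\circ:=\overline\Ka\Ka$ is therefore self-adjoint and nonnegative on the space $L^2_0(\mu)$ of centered square integrable functions. We call
$$
\rho_\theta(\eta,\mu):=\|\Ka^\circ\|^2_{L^2_0(\mu)\to L^2_0(\mu)}
$$
the \emph{local rate}, for the following reason. The errors $f_n:=\Va_n-\Va$ satisfy
$$
f_{n+1}=\log\overline\Ka\big(1/\Ka(e^{-f_n})\big).
$$
If $f_0=\varepsilon f$ with $f$ bounded, then $f_n=\varepsilon(\Ka^\circ)^nf+O(\varepsilon^2)$ in the uniform norm, for each fixed $n$. Bounded functions are dense in $L^2(\mu)$, so
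\begin{equation}\label{local}
\sup_f\ \lim_{\varepsilon\to0}\ \frac{\Var_\mu(\Va_n-\Va)}{\Var_\mu(\Va_0-\Va)}=\rho_\theta(\eta,\mu)^n,
\end{equation}
where $f$ runs over the bounded functions of positive variance. The maximal correlation of a Gaussian pair is attained by linear functions. For Gaussian marginals this gives $\rho_\theta(\eta,\mu)=\lambda_{\max}(I-r_\theta)^2=\rho_\theta$.

\subsection{A lower bound}
\begin{theo}\label{thm-rate}
Let $\eta,\mu\in\Ma$. Assume that the density $p$ of $\eta$ is weakly differentiable and that its Fisher information matrix $\Ja:=\int_{\{p>0\}}\nabla p\,(\nabla p)'/p$ is finite. Let $\rho_\theta^{\Ja}$ be the number~\eqref{rho} computed with $\Ja^{-1}$ in place of $\sigma$. Then
$$
\rho_\theta(\eta,\mu)\ \ge\ \rho_\theta^{\Ja}.
$$
In particular, $\rho_\theta$ is the minimum of $\rho_\theta(\nu_{m,\sigma},\mu)$ over all $\mu\in\Ma$ with covariance $\os$.
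\end{theo}

The proof is in Appendix~\ref{app-rate}. By~\eqref{local}, an estimate $\Var_\mu(\Va_n-\Va)\le c\,\rho^n\Var_\mu(\Va_0-\Va)$ that holds for all $n$ and all bounded initial errors must have $\rho\ge\rho_\theta^{\Ja}$.

\section{Discussion}\label{sec-disc}

\subsection{Summary}
The Gaussian formulae of~\cite{adm} are extremal among general marginals. At fixed entropies, no pair of marginals has a smaller mutual information or a smaller regularization bias than a Gaussian pair with $\gamma_1=\dots=\gamma_d$. At fixed covariances, the mutual information can fall below the Gaussian value, and~\eqref{inf} gives the exact limit of this decrease. For a Gaussian source, the local Sinkhorn rate cannot be improved by changing the shape of the target.

\subsection{An open question}
Theorem~\ref{thm-rate} uses the Fisher information of $\eta$, whereas Theorem~\ref{thm-epi} uses only entropies. We do not know whether $\rho_\theta(\eta,\mu)\ge z(\gamma_*)^2/(1+z(\gamma_*))^2$ holds for all marginals, even when $d=1$.

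\appendix

\section{Gaussian perturbations of conjugate pairs}\label{app-flow}

Let $(X,Y)$ be a conjugate pair with factors $a$ and $b$, and let $B$ be an independent standard Brownian motion in $\RR^d$. Let $\Gamma$ be the orthogonal projection onto a coordinate subspace $E$ of $\RR^d$. We shall take for $E$ either the whole space or one axis. Define
\begin{equation}\label{flow}
X_s:=X+\Gamma(sY+B_s)\qquad\text{and, for $s>0$,}\qquad
S_s:=-s^{-1}\,\EE(\Gamma B_s\,|\,X_s,Y).
\end{equation}
The vector $S_s$ is square integrable, and the tower property gives
\begin{equation}\label{S-mom}
\EE(S_s\,|\,Y)=0\qquad\text{and}\qquad \EE(S_sX_s')=-\Gamma .
\end{equation}
Let $n_s$ be the density of $\Gamma B_s$ on $E$, and put
$$
a_s(x):=\int_Ea(x-v)\,n_s(v)\,dv\qquad\text{and}\qquad b_s(y):=b(y)\,e^{-s\|\Gamma y\|^2/2}.
$$

\begin{lem}\label{lem-flow}
For every $s>0$ the following statements hold.
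\begin{enumerate}
\item[(i)] $(X_s,Y)$ is a conjugate pair with factors $a_s$ and $b_s$. The conditional law of $Y$ given $(X,X_s)$ depends only on $X_s$.
\item[(ii)] $S_s=\Gamma Y-T_s(X_s)$, where $-T_s$ is the gradient of $\log a_s$ along $E$.
\item[(iii)] We have
\begin{align*}
h(Y|X_s)&=h(Y|X)-\frac12\int_0^s\EE\big\|\Gamma\big(Y-\EE(Y|X_u)\big)\big\|^2\,du,\\
h(X_s|Y)&=h(X|Y)+\frac12\int_0^s\EE\|S_u\|^2\,du .
\end{align*}
\item[(iv)] If $(X_s,Y)$ is jointly Gaussian, then so is $(X,Y)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $O:=\Gamma(sY+B_s)$. The density of $(X,O,Y)$ on $\RR^d\times E\times\RR^d$ is
$$
a(x)\,b(y)\,e^{x'y}\,n_s(v-s\Gamma y)=a(x)\,n_s(v)\,b_s(y)\,e^{(x+v)'y}.
$$
So the conditional law of $Y$ given $(X,O)$ depends only on $X+O=X_s$, and the density of $(X_s,Y)$ is $a_s(x)b_s(y)e^{x'y}$. It follows that
$$
\Ia(X_s;Y)=\Ia(X;Y)+\Ia(O;Y|X)=\Ia(X;Y)+\Ia(O;\Gamma Y|X).
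$$
Apply~\eqref{immse} to $\Gamma Y$, conditionally on $X$, and use $\EE(Y|X,X_u)=\EE(Y|X_u)$. This proves the first formula in (iii), and shows that $\Ia(X_s;Y)<\infty$. Also $h(X_s)\ge h(X_s|Y)\ge h(X|Y)>-\infty$, which completes the proof of (i).

Next, condition on $W:=(Y,(I-\Gamma)X)$. Then $\Gamma X_s$ is the sum of $\Gamma X+s\Gamma Y$ and the independent vector $\Gamma B_s$. Given $W=(y,x^\perp)$, its smooth positive density at $v\in E$ is proportional to $a_s(v+x^\perp)e^{v'y}$. The logarithmic gradient of this function is $\Gamma y-T_s(v+x^\perp)$. The pairs $(\Gamma X_s,W)$ and $(X_s,Y)$ generate the same $\sigma$-field, so (ii) follows from~\eqref{score}.

For $s\ge0$ the chain rule gives $h(X_s|Y)=h((I-\Gamma)X|Y)+h(\Gamma X_s|W)$, where the first term is absent if $\Gamma=I$. Both terms are finite, because their sum is finite and each is bounded above by a second moment. The second formula in (iii) is now~\eqref{debruijn}, applied conditionally on $W$.

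Finally, if $(X_s,Y)$ is Gaussian, then so is $(X+\Gamma B_s,Y)$. Dividing its characteristic function by that of $(\Gamma B_s,0)$ proves (iv).
\end{proof}

\section{The entropy power inequality}\label{app-epi}

\subsection*{A monotone functional}
For a conjugate pair and $k>0$, define
\begin{align}
\Psi_k(X,Y)&:=k\,h(Y)-(k+1)\,h(Y|X)-h(X|Y)+d\log(2\pi e)\label{Psi1}\\
&\phantom{:}=(k+2)\,\Ia(X;Y)-d\log\sqrt{N(X)N(Y)}.\label{Psi2}
\end{align}

\begin{prop}\label{prop-Psi}
Every conjugate pair satisfies $\Psi_k(X,Y)\ge d\,c_k$ for all $k>0$. If equality holds for some $k$, then $(X,Y)$ is jointly Gaussian.
\end{prop}

\begin{proof}
We use~\eqref{flow} with $\Gamma=I$. Let $\overline B$ be a Brownian motion independent of $(X,Y,B)$, set $O_u:=uY+\overline B_u$, and define
$$
\Phi(s):=k\,h(Y|O_{ks})-(k+1)\,h(Y|X_{(k+1)s})-h(X_s|Y)+d\log(2\pi e).
$$
Then $\Phi(0)=\Psi_k(X,Y)$.

\emph{Step 1: $\Phi$ is nonincreasing.} Lemma~\ref{lem-flow}(i), applied to the conjugate pair $(X_s,Y)$, shows that
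\begin{equation}\label{suff}
\EE(Y\,|\,X_s,O_{ks})=\EE(Y\,|\,X_s+O_{ks}).
\end{equation}
The pair $(X_s+O_{ks},Y)$ has the same law as $(X_{(k+1)s},Y)$. By~\eqref{immse} and Lemma~\ref{lem-flow}(iii), $\Phi$ is absolutely continuous on compact subintervals of $[0,\infty)$, and for almost every $s$
$$
2\frac{d\Phi}{ds}=(k+1)^2\,\EE\|Y-\EE(Y|X_s,O_{ks})\|^2-k^2\,\EE\|Y-\EE(Y|O_{ks})\|^2-\EE\|S_s\|^2 .
$$
Consider the estimator
$$
\widehat Y_s:=\frac{T_s(X_s)+k\,\EE(Y|O_{ks})}{k+1},
$$
which is a square integrable function of $(X_s,O_{ks})$. By Lemma~\ref{lem-flow}(ii),
$$
(k+1)(Y-\widehat Y_s)=S_s+k\,\big(Y-\EE(Y|O_{ks})\big).
$$
Since $\overline B$ is independent of $(X,Y,B)$, we have $\EE(S_s|Y,O_{ks})=\EE(S_s|Y)=0$. The two terms on the right are therefore orthogonal in $L^2$. Hence
\begin{align}
2\frac{d\Phi}{ds}&=(k+1)^2\Big(\EE\|Y-\EE(Y|X_s,O_{ks})\|^2-\EE\|Y-\widehat Y_s\|^2\Big)\nonumber\\
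&=-(k+1)^2\,\EE\big\|\widehat Y_s-\EE(Y|X_s,O_{ks})\big\|^2\ \le\ 0.\label{dPhi}
\end{align}

\emph{Step 2: the limit $s\to\infty$.} The vector $\overline B_u/u$ has the law of $\overline B_{1/u}$. By~\eqref{debruijn}, as $u\to\infty$,
$$
h(Y|O_u)=h(Y)+h(\overline B_u/u)-h(Y+\overline B_u/u)=\frac d2\log\frac{2\pi e}{u}+o(1).
$$
By Lemma~\ref{lem-flow}(i) we have $h(Y|X_u)=h(Y\,|\,X,\,uY+B_u)\le h(Y|O_u)$. Gaussian laws maximize entropy for a given second moment, so
$$
h(X_s|Y)=h(X+B_s|Y)\le h(X+B_s)\le\frac d2\log(2\pi es)+o(1).
$$
These three estimates give
$$
\Phi(s)\ \ge\ \frac d2\Big(k\log\frac{2\pi e}{ks}-(k+1)\log\frac{2\pi e}{(k+1)s}-\log(2\pi es)\Big)+d\log(2\pi e)+o(1)=d\,c_k+o(1).
$$
Together with Step 1, this proves $\Phi(0)\ge d\,c_k$.

\emph{Step 3: equality.} If $\Phi(0)=d\,c_k$, then $\Phi$ is constant, and~\eqref{dPhi} vanishes for some $s>0$. Let $p_Y$ be the density of $Y$, and set
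$$
F(x):=\nabla_x\log\int b_{(k+1)s}(y)\,e^{x'y}dy,\qquad
F_0(v):=\nabla_v\log\int p_Y(y)\,e^{v'y-ks\|y\|^2/2}dy .
$$
There is a point $x_0$ for which $b(y)e^{x_0'y}$ is integrable. So both integrals are finite everywhere, and $F$ and $F_0$ are smooth on $\RR^d$. The function $T_s$ is also smooth, by the proof of Lemma~\ref{lem-flow}(ii). We have $\EE(Y|O_{ks})=F_0(O_{ks})$, and~\eqref{suff} equals $F(X_s+O_{ks})$. The pair $(X_s,O_{ks})$ has a positive density on $\RR^{2d}$. Therefore
$$
(k+1)\,F(x+v)=T_s(x)+k\,F_0(v)\qquad\text{for all }x,v\in\RR^d .
$$
Differentiating once in $x$ and once in $v$ shows that $F$ is affine, and then so is $T_s$.

Since $F$ is affine, the Laplace transform of $b_{(k+1)s}$ is the exponential of a quadratic polynomial. Hence $b_{(k+1)s}$ is almost everywhere a multiple of a Gaussian density, and $\log b_s$ is quadratic. Since $T_s$ is affine, $\log a_s$ is quadratic as well. Thus $(X_s,Y)$ is Gaussian, and Lemma~\ref{lem-flow}(iv) concludes the proof.
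\end{proof}

\subsection*{Proof of Theorem~\ref{thm-epi}}
Apply Proposition~\ref{prop-Psi} to the pair~\eqref{normal} with $k:=1/z(\gamma_*)$, so that $c_k=\psi_k(\gamma_*)$. By~\eqref{Psi2} and~\eqref{psi},
$$
(k+2)\,\Ia_\theta(\eta,\mu)-d\log\gamma_*\ \ge\ d\,(k+2)\,\phi(\gamma_*)-d\log\gamma_* .
$$
This is the second form of~\eqref{main}. It states that $r_*\le1/(1+z(\gamma_*))$, which is the first form.

Equality forces the marginals to be Gaussian. For Gaussian marginals, $\Ia_\theta=\sum_i\phi(\gamma_i)$ and $d\log\gamma_*=\sum_i\log\gamma_i$. Since $\phi$ is strictly convex in $\log\gamma$, equality then holds exactly when the $\gamma_i$ coincide.\qed

\section{Prescribed covariances}\label{app-cov}

\subsection*{Perturbing one coordinate}
We shall raise the small singular values of $\gamma_\theta$ to the level $\ell$, one at a time. The cost of this operation is controlled by an elementary inequality.

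\begin{lem}\label{lem-gram}
Let $\gamma>0$ and $C\in\RR$, and let $A,M,\xi$ be real square integrable random variables with
$$
\EE A^2=1,\qquad \EE(\xi A)=1,\qquad \EE(\xi M)=C,\qquad \EE M^2=\gamma^2-C .
$$
Set $J:=\EE\xi^2$, $K:=\EE(AM)$ and $z:=z(\gamma)$. Then $C\le zJ$ and $1+2K\le(1+2z)J$.
\end{lem}

\begin{proof}
Put $P:=\xi-A$ and $Q:=M-zA$. Using $\gamma^2=z(1+z)$, we find
$$
\EE P^2=J-1,\qquad \EE(PQ)=C-K,\qquad \EE Q^2=-(C-z)-2z(K-z).
$$
Consequently,
\begin{align*}
(1+2z)(C-z)&=2z\,\EE(PQ)-\EE Q^2\ \le\ z^2(J-1),\\
(1+2z)(K-z)&=-\EE(PQ)-\EE Q^2\ \le\ (J-1)/4 .
\end{align*}
As $J\ge1$, the first line gives $C-z\le z(J-1)$, and the second gives $2(K-z)\le(1+2z)(J-1)$.
\end{proof}

Superscripts denote coordinates. For a conjugate pair, set $\gamma^i(X,Y):=\sqrt{\Var(X^i)\Var(Y^i)}$.

\begin{lem}\label{lem-raise}
Let $\ell>0$ and $k:=1/z(\ell)$. Let $(X,Y)$ be a conjugate pair with $\gamma^i(X,Y)<\ell$, and define $X_s$ by~\eqref{flow}, with $\Gamma$ the projection onto the $i$-th axis. Then there is a time $s_0>0$ such that
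$$
\Psi_k(X,Y)-\Psi_k(X_{s_0},Y)\ \ge\ \psi_k(\gamma^i(X,Y))-c_k .
$$
\end{lem}

\begin{proof}
Put $v:=\Var(X_s^i)$, $K:=\Cov(X^i_s,Y^i)$, $\gamma(s):=\gamma^i(X_s,Y)$ and $z:=z(\gamma(s))$. We have
$$
v=\Var(X^i+sY^i)+s\qquad\text{and}\qquad \frac{dv}{ds}=1+2K .
$$
So $\gamma(s)$ is positive, smooth and tends to infinity. Let $s_0$ be the first time at which it equals $\ell$. Then $kz\le1$ on $[0,s_0]$.

For $s\in(0,s_0]$, set
$$
M:=\EE(Y^i|X_s)-\EE Y^i,\qquad \xi:=-\EE(S_s^i|X_s),\qquad
C:=\Var(Y^i)-\EE M^2,\qquad J:=\EE\xi^2 .
$$
By Lemma~\ref{lem-flow}(ii), $S^i_s-Y^i$ is a function of $X_s$. This gives the orthogonal decomposition
$$
S_s^i=\big(Y^i-\EE(Y^i|X_s)\big)-\xi,\qquad\text{whence}\qquad \EE\|S_s\|^2=C+J .
$$
By~\eqref{S-mom} we have $\EE\xi=0$ and $\EE(\xi X_s^i)=1$, as well as $0=\EE(S^i_sY^i)=C-\EE(\xi M)$. Lemma~\ref{lem-gram} therefore applies to the variables $(X_s^i-\EE X_s^i)/\sqrt v$, $\sqrt v\,M$ and $\sqrt v\,\xi$, with $\gamma=\gamma(s)$. It yields
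\begin{equation}\label{two}
C\le zJ\qquad\text{and}\qquad 1+2K\le(1+2z)\,vJ .
\end{equation}
By~\eqref{Psi1} and Lemma~\ref{lem-flow}(iii), $s\mapsto\Psi_k(X_s,Y)$ is absolutely continuous on $[0,s_0]$, with derivative $\frac12\big((k+1)C-(C+J)\big)$. Using~\eqref{psi}, then~\eqref{two} and $kz\le1$, we obtain for almost every $s\in(0,s_0)$
$$
2\frac{d}{ds}\Big(\Psi_k(X_s,Y)-\psi_k(\gamma(s))\Big)
=kC-J+(1-kz)\frac{1+2K}{(1+2z)\,v}\ \le\ kzJ-J+(1-kz)J=0 .
$$
We integrate over $[0,s_0]$ and note that $\psi_k(\ell)=c_k$.
\end{proof}

\subsection*{Proof of~\eqref{water}}
Let $(X,Y)$ now denote the conjugate pair~\eqref{normal}, so that $\gamma^i(X,Y)=\gamma_i$. Let $\ell:=\ell(\Delta(\eta,\mu))$ and $k:=1/z(\ell)$. Apply Lemma~\ref{lem-raise} successively to each index $i$ with $\gamma_i<\ell$, using independent Brownian motions. Each step produces a conjugate pair and changes only the $i$-th coordinate of the first vector, so it leaves $\gamma^j$ unchanged for $j\ne i$. Call the final pair $(X^\dagger,Y)$.

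If $\gamma_i<\ell$ then $\hg_i=\gamma_i$, and otherwise $\psi_k(\hg_i)=c_k$. Adding up the steps and applying Proposition~\ref{prop-Psi} to $(X^\dagger,Y)$, we get
\begin{equation}\label{chain}
\Psi_k(X,Y)\ \ge\ \Psi_k(X^\dagger,Y)+\sum_{i=1}^d\big(\psi_k(\hg_i)-c_k\big)\ \ge\ \sum_{i=1}^d\psi_k(\hg_i).
\end{equation}
The left-hand side is $(k+2)\Ia_\theta(\eta,\mu)-d\log\gamma_*$. Since $\prod_i\hg_i=\gamma_*^d$, the right-hand side is $(k+2)\sum_i\phi(\hg_i)-d\log\gamma_*$. This proves~\eqref{water}.

Equality in~\eqref{chain} forces $\Psi_k(X^\dagger,Y)=d\,c_k$. Then $(X^\dagger,Y)$ is Gaussian, and so is $(X,Y)$, by repeated use of Lemma~\ref{lem-flow}(iv). Conversely, Gaussian marginals have $\hg_i=\gamma_i$, and equality follows from~\eqref{gauss-I} and~\eqref{diag}.\qed

\subsection*{Proof of~\eqref{inf}}
The function $\delta\mapsto\ell(\delta)$ is decreasing, so~\eqref{water} shows that the infimum is at least the stated value. For the converse we work in the coordinates of Section~\ref{sec-conj}. Set
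$$
z_i:=z(\gamma_i),\qquad \zeta_i:=z(\gamma_i\wedge\ell(\delta)),\qquad
\varsigma:=\diag(z_i),\qquad \sigma_0:=\diag(\zeta_i/z_i).
$$
The matrix $I-\sigma_0$ is positive semidefinite. Let $X_{(0)}$ have law $\nu_{0,\sigma_0}$ and, for $0<\varepsilon<1/2$, let $X_{(\varepsilon)}$ have law
$$
(1-\varepsilon)\,\nu_{0,\sigma_0}+\varepsilon\,\nu_{0,\,\sigma_0+(I-\sigma_0)/\varepsilon}.
$$
In both cases put $Y_{(\varepsilon)}:=\varsigma X_{(\varepsilon)}+\varsigma^{1/2}G$, with $G$ an independent standard Gaussian vector. These are centered conjugate pairs. For $\varepsilon>0$ their covariances are $I$ and $\varsigma^2+\varsigma=D^2$. They therefore correspond to bridges between marginals $\eta_\varepsilon,\mu_\varepsilon\in\Ma$ with the prescribed moments.

The entropy of a two-component mixture lies between the average of the component entropies and that average plus the entropy of the weights. Here the second component has the larger entropy, by at most $O(\log(1/\varepsilon))$. Thus
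$$
0\le h(X_{(\varepsilon)})-h(X_{(0)})=O(\varepsilon\log(1/\varepsilon)),
$$
and the same holds for $Y_{(\varepsilon)}$. The Gaussian vectors $X_{(0)}$ and $Y_{(0)}$ have diagonal covariances, with
$$
\Var(Y_{(0)}^i)=z_i(1+\zeta_i)\qquad\text{and}\qquad
\Var(X_{(0)}^i)\Var(Y_{(0)}^i)=\zeta_i(1+\zeta_i)=(\gamma_i\wedge\ell(\delta))^2 .
$$
It follows that $\Delta(\eta_\varepsilon,\mu_\varepsilon)\le\delta$ and that, as $\varepsilon\to0$,
$$
\Ia_\theta(\eta_\varepsilon,\mu_\varepsilon)=h(Y_{(\varepsilon)})-h(\varsigma^{1/2}G)\ \longrightarrow\ \frac12\sum_{i=1}^d\log(1+\zeta_i)=\sum_{i=1}^d\phi(\gamma_i\wedge\ell(\delta)).
$$
This completes the proof of Theorem~\ref{thm-cov}.\qed

\section{Proof of Theorem~\ref{thm-rate}}\label{app-rate}

The matrix $\Ja$ is invertible, since a probability density cannot be invariant along a direction. Make the change of variables~\eqref{normal} with $\Ja^{-1}$ in place of $\sigma$, also in the definition of $\gamma_\theta$. This does not alter the norm of $\Ka^\circ$. We obtain a centered conjugate pair $(X,Y)$ with factors $a$ and $b$. The density of $X$, again denoted by $p$, has Fisher information matrix $I$. With $\gamma^2:=\Var(Y^1)$ and $z:=z(\gamma)$, formula~\eqref{diag} gives $(\rho_\theta^\Ja)^{1/2}=z/(1+z)$.

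Let $L(x):=\int b(y)e^{x'y}dy$, and let $\Omega$ be the interior of the convex set $\{L<\infty\}$. The density $p$ vanishes almost everywhere outside $\Omega$. On $\Omega$ the function $M:=\partial_1\log L$ is smooth, and
$$
M(x)=\EE(Y^1|X=x),\qquad \partial_1M(x)=\Var(Y^1|X=x)\ge0 .
$$
Put $C:=\EE\,\partial_1M(X)=\gamma^2-\EE M(X)^2$, and let $M_n:=(-n)\vee(M\wedge n)$.

By the Cauchy--Schwarz inequality, $\partial_1p$ is integrable. On almost every line parallel to the first axis, $p$ thus has an absolutely continuous version. This version tends to zero at both ends of the interval in which the line meets $\Omega$. On that interval $M_n$ is bounded, nondecreasing and locally Lipschitz. Integrating by parts along these lines gives
$$
\int_\Omega p\,\partial_1M_n=-\int_\Omega M_n\,\partial_1p\ \le\ \big(\EE M(X)^2\big)^{1/2}\Big(\int_{\{p>0\}}\frac{(\partial_1p)^2}{p}\Big)^{1/2}=(\gamma^2-C)^{1/2}.
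$$
By monotone convergence the left-hand side tends to $C$. We obtain the Riccati inequality $C^2+C\le\gamma^2$, that is, $C\le z$. Testing $\Ka^\circ$ on the centered function $y\mapsto y^1$, we conclude that
$$
\|\Ka^\circ\|\ \ge\ \frac{\EE M(X)^2}{\gamma^2}=1-\frac{C}{z(1+z)}\ \ge\ \frac{z}{1+z}.
$$
This is the first claim. If $\eta=\nu_{m,\sigma}$, then $\Ja^{-1}=\sigma$, and the bound is attained by $\mu=\nu_{\om,\os}$.\qed

\end{document}
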